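# Sharp Moment Thresholds for Markovian Importance Sampling of Cumulative Rewards

Claude

*Autonomous unpublished manuscript*

Let $Z$ be a nonnegative, undiscounted reward accumulated by a Markov chain up to an almost surely finite hitting time, and suppose that $Z$ has a finite moment of order $p>1$ from every initial state. We determine how many moments an importance sampling estimator of $\mathrm EZ$ can be guaranteed to have when the change of measure is Markovian and time homogeneous, does not kill paths, and terminates almost surely. For the filtered estimator and $p<2$, the answer is $(p/(2-p))^2$, and this order is attained. For the conventional estimator, every order below $p^2$ can be guaranteed, and no order above it. The thresholds for finite variance are therefore $p=4-2\sqrt2$ and $p=\sqrt2$, respectively. The positive results hold on a general state space, and are obtained by tilting the transition kernel with a logarithmic mean. The matching lower bounds come from a random walk example of Awad, Glynn, and Rubinstein. When $p\ge4-2\sqrt2$, we also show that terminating samplers can make the variance of the filtered estimator arbitrarily small.

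*Key words:* importance sampling; Markov chain; completion time; logarithmic mean

*MSC2020 subject classification:* Primary: 65C05; secondary: 60J05, 65C40

---

## 1. Introduction

Many performance measures, among them the numerator of a regenerative ratio, are expectations of a reward

$$Z=\sum_{n=1}^{T}c(X_{n-1},X_n),\qquad c\ge0,$$

accumulated by a Markov chain $X$ until a hitting time $T$. Importance sampling estimates $\mathrm EZ$ by simulating $X$ under another measure $Q$. If $L_n$ is the likelihood ratio of the first $n$ transitions, one may use the *conventional* estimator $Y$ or the *filtered* estimator $W$ (Glasserman [6]), given by

$$Y=ZL_T\,I(T<\infty),\qquad W=\sum_{n=1}^{T}c(X_{n-1},X_n)L_n. \tag{1}$$

Awad, Glynn, and Rubinstein [1] study when these estimators can have zero variance under a Markovian $Q$. For $Y$, the functional must have product form, which an additive functional usually lacks. For $W$, a Markovian zero-variance measure $Q^*$ exists whenever the expected rewards are finite. However, it may happen that $Q^*(T=\infty)>0$, so that the simulation need not stop. In their Examples 16 and 18, adding a terminal reward does not cure this. They therefore advise that almost sure termination always be enforced.

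This paper asks how much of the zero-variance theory survives that advice. We consider time-homogeneous Markov samplers that terminate almost surely and that run until $X$ hits the target set, with no killing of paths. Suppose that $Z$ has a finite moment of order $p>1$ from every initial state. Naive simulation terminates and gives an estimator with $p$ moments. We find how far this order can be raised.

- For the filtered estimator and $p\le2$, there is always a terminating sampler with finite moments of every finite order $k\le(p/(2-p))^2$; see §3. In particular, a moment of order $4-2\sqrt2\approx1.172$ suffices for finite variance.
- For the conventional estimator and each $k<p^2$, there is always a terminating sampler with a finite moment of order $k$; see §4. In particular, a moment of order greater than $\sqrt2$ suffices for finite variance.
- Neither exponent can be increased; see §5. For the conventional estimator, this remains true if the sampler may depend on time.

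The positive results need no irreducibility, bounded jumps, or large deviations structure. Both rest on the construction of §2. A Doob transform weights a transition by the ratio $r$ of two successive values of a harmonic function. We weight it by the logarithmic mean $(r-1)/\log r$. This choice makes $\log r$ centered under the new measure, which leads to termination. It also satisfies a pointwise inequality from which both exponents follow.

The lower bounds are proved for the random walk with exponential cost in [1, Example 18], for which we find the exact thresholds. Suppose, for instance, that the walk steps up with probability $1/3$ and that the cost in state $x$ is $\gamma^x$. The mean is finite for $\gamma<2$, and $Q^*$ fails to terminate for $\sqrt2<\gamma<2$. We show that the infimum of the variance of $W$ over terminating samplers is zero for $1<\gamma<\gamma_c\approx1.811$ and infinite for $\gamma_c\le\gamma<2$. In the second range a Markovian zero-variance estimator exists, but no terminating sampler in our class has even finite variance. The first range illustrates a general fact, proved in §6: if a terminating sampler gives $W$ finite variance from every state, then terminating samplers can make the variance arbitrarily small.

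The closest earlier results that we know concern first passage probabilities for random walks with regularly varying increments. Blanchet and Liu [4] obtain bounded relative error together with linear expected completion time when the tail index exceeds $3/2$, and control lower moments for smaller indices. Murthy, Juneja, and Blanchet [12] show, for their class of algorithms, that finite variance and finite expected completion time are incompatible when the index is below $3/2$. In that problem the zero-variance sampler terminates, and the difficulty is the mean length of a run. Here the obstruction is to termination itself, and it is caused by the Markov requirement: the classical zero-variance measure $Z\,d\mathrm P/\mathrm EZ$ always terminates.

Hartmann and Jöster [7] and Hartmann et al. [8] study long or infinite trajectories of zero-variance samplers for diffusions from the viewpoint of stochastic control. Blanchet, Lam, and Zwart [3] show that a natural exponential tilt for perpetuities can give infinite variance, and repair it by switching the tilt off. To our knowledge, thresholds valid for all chains under a moment hypothesis alone have not been found before.

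Several of our tools have precedents. Bounding the moments of an estimator by Lyapunov inequalities follows Blanchet and Glynn [2] and [1, §6]. Exponents of the form $\sqrt k/(\sqrt k\pm1)$ are familiar from Kazamaki's [10] moment criteria for continuous exponential martingales. The logarithmic mean is used by Maas [11], for a different purpose, as a substitute for the chain rule on Markov chains.

## 2. The logarithmic-mean change of measure

Let $X$ be a Markov chain on a Polish space $S$, with transition kernel $P$ and natural filtration $(\mathcal F_n)$. All sets and functions are assumed measurable. Fix $K\subset S$ and $c\colon S\times S\to[0,\infty)$, and put $T=\inf\{n\ge0\colon X_n\in K\}$. It is convenient to make every state of $K$ absorbing, with $c(x,\cdot)=0$ for $x\in K$. We write $c_n=c(X_{n-1},X_n)$ and $u(x)=\mathrm E_xZ$.

Up to the constant $f(X_0)$, the choice $c(x,y)=f(y)+g(x,y)$ on $K^C\times S$ gives the functional and the filtered estimator of [1, §3] with $\beta=1$. The following assumption is in force throughout.

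**Assumption 1.** *For every $x\in S$, $\mathrm P_x(T<\infty)=1$ and $u(x)<\infty$.*

A *sampler* is a transition kernel

$$M(x,dy)=q(x,y)P(x,dy),\qquad q>0.$$

We write $Q_x$ for the law of the chain with kernel $M$ started at $x$, and put $L_n=\prod_{j=1}^n q(X_{j-1},X_j)^{-1}$. The sampler is *terminating* if $Q_x(T<\infty)=1$ for every $x$. Both estimators in (1) have mean $u(x)$ under $Q_x$. We write $\|\cdot\|_{k,\mu}$ for the norm of $L^k(\mu)$.

For $r>0$, the logarithmic mean of $1$ and $r$ is

$$\Lambda(r)=\int_0^1r^v\,dv=\frac{r-1}{\log r},\qquad\Lambda(1)=1.$$

It lies between $1$ and $r$. The exponents in this paper originate in the next lemma.

**Lemma 1.** *Let $k>1$ and $|2\lambda-k|\le\sqrt k$. Then, for all $r>0$,*

$$r^\lambda\Lambda(r)^{1-k}+(k-1)\Lambda(r)\le k+\lambda(r-1). \tag{2}$$

*Proof.* Put $r=e^z$, regard $\Lambda$ as a function of $z\in\mathbb R$, and let $w=\Lambda'/\Lambda$. Differentiating $z\Lambda=e^z-1$ gives

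$$e^z/\Lambda=1+zw,\qquad 1/\Lambda=1+zw-z.$$

Let $D=k+\lambda(e^z-1)-(k-1)\Lambda$. Then

$$D/\Lambda=1+z(kw-k+\lambda),\qquad D'/\Lambda=\lambda+\lambda zw-(k-1)w.$$

Inequality (2) says that $G=D\Lambda^{k-1}e^{-\lambda z}$ is at least $1$. We have $G(0)=1$ and

$$\begin{aligned}
G'&=\Lambda^ke^{-\lambda z}\big[D'/\Lambda+((k-1)w-\lambda)D/\Lambda\big]\\
&=z\Lambda^ke^{-\lambda z}\big[\lambda w+((k-1)w-\lambda)(kw-k+\lambda)\big]\\
&=z\Lambda^ke^{-\lambda z}\Big[k(k-1)\big(w-\tfrac12\big)^2+\tfrac14\big(k-(2\lambda-k)^2\big)\Big].
\end{aligned}$$

The last bracket is nonnegative, so $G$ is minimized at $z=0$. □

Call a pair of functions $h\colon S\to(0,\infty)$ and $H\colon S\times S\to(0,\infty)$ a *Lyapunov pair* if

$$\inf h>0,\qquad h(y)\le H(x,y),\qquad\int_SH(x,y)P(x,dy)\le h(x) \tag{3}$$

for all $x,y\in S$. Given such a pair, define

$$r(x,y)=\frac{H(x,y)}{\int_SH(x,z)P(x,dz)},\qquad q(x,y)=\frac{\Lambda(r(x,y))}{N(x)}, \tag{4}$$

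where $N(x)=\int_S\Lambda(r(x,y))P(x,dy)\in(0,2]$. We call the resulting kernel $M$ the *logarithmic-mean sampler* of $(h,H)$. Note that

$$\int_Sr(x,y)P(x,dy)=1,\qquad h(y)\le H(x,y)\le r(x,y)h(x). \tag{5}$$

**Lemma 2.** *Fix $x\in S$, and write $r,q,M$ for $r(x,\cdot),q(x,\cdot),M(x,\cdot)$. Then:*

(i) $\int\log r\,dM=0$;

(ii) $\int q^{-k}r^\lambda\,dM\le1$ *whenever $k>1$ and $|2\lambda-k|\le\sqrt k$*;

(iii) $\int\log q\,dM\le\int r^{-1}dM-1$.

*Proof.* Write $P$ and $N$ for $P(x,\cdot)$ and $N(x)$. The integral in (i) equals $N^{-1}\int(r-1)\,dP=0$, and it converges absolutely.

For (ii), the weighted arithmetic–geometric mean inequality and Lemma 1 give

$$\int q^{-k}r^\lambda dM=N^{k-1}\int r^\lambda\Lambda(r)^{1-k}dP\le\Big(\frac1k\int\big[(k-1)\Lambda(r)+r^\lambda\Lambda(r)^{1-k}\big]dP\Big)^k\le1.$$

For (iii), let $\phi(z)=\log z+z^{-1}-1$. This function decreases on $(0,1]$ and increases on $[1,\infty)$, so $\phi(\Lambda(r))\le\phi(r)$. Since $-\log N\le N^{-1}-1$ and $N^{-1}=\int\Lambda(r)^{-1}dM$,

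$$\int\log q\,dM\le\int\phi(\Lambda(r))\,dM\le\int\phi(r)\,dM=\int r^{-1}dM-1.$$

The last equality uses (i). □

Our first theorem shows that the construction cannot produce a nonterminating algorithm.

**Theorem 1.** *The logarithmic-mean sampler of any Lyapunov pair is terminating. If, for some $\eta>0$, $H(x,y)\ge e^\eta h(y)$ for all $x\in K^C$ and $y\in S$, then*

$$\mathrm E_{Q_x}T\le\eta^{-1}\log\big(h(x)/\inf h\big).$$

*Proof.* Fix $x$, and put $\Pi_n=\prod_{j=1}^nr(X_{j-1},X_j)$ and $\delta=\inf h/h(x)$. By (5), $\Pi_n\ge h(X_n)/h(x)\ge\delta$. By Lemma 2(i), $\log(\Pi_n/\delta)$ is a nonnegative $Q_x$-martingale. Hence, for $z>1$,

$$Q_x\Big(\sup_n\Pi_n>z\Big)\le\frac{\log(1/\delta)}{\log(z/\delta)}. \tag{6}$$

Let $\chi(y)=\int r(y,y')^{-1}M(y,dy')-1$, which is nonnegative by Lemma 2(i) and Jensen's inequality. Then

$$\mathrm E_{Q_x}[\Pi_{n+1}^{-1}\mid\mathcal F_n]=\Pi_n^{-1}(1+\chi(X_n)).$$

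Because $\Pi_n^{-1}\le1/\delta$, summing over $n$ gives $\mathrm E_{Q_x}\sum_{n\ge0}\chi(X_n)/\Pi_n\le1/\delta$. With $\sigma=T\wedge\inf\{n\colon\Pi_n>z\}$, it follows that

$$\mathrm E_{Q_x}\sum_{n<\sigma}\chi(X_n)\le z/\delta.$$

By Lemma 2(iii), the relative entropy of $Q_x$ with respect to $\mathrm P_x$ on $\mathcal F_{n\wedge\sigma}$ is therefore at most $z/\delta$, for every $n$. Restricting both measures to the partition generated by $\{\sigma>n\}$ gives

$$Q_x(\sigma>n)\log\frac1{\mathrm P_x(\sigma>n)}\le\frac z\delta+\log2.$$

Now $\mathrm P_x(\sigma>n)\le\mathrm P_x(T>n)\to0$, so $Q_x(\sigma=\infty)=0$. Thus $Q_x(T=\infty)$ is bounded by the right-hand side of (6), which tends to zero as $z\to\infty$.

Under the additional hypothesis, (5) gives

$$\eta(n\wedge T)+\log h(X_n)\le\log h(x)+\log\Pi_n.$$

Take expectations under $Q_x$ and let $n\to\infty$. □

## 3. Moments of the filtered estimator

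To reach the critical exponent, we use a martingale form of a known inequality of Hardy type; see Cascante, Ortega, and Verbitsky [5] for the dyadic version. We include a proof.

**Lemma 3.** *Let $(a_n\colon n\ge1)$ be nonnegative and adapted, with integrable sum $A$. For $k>1$, put*

$$U_n=\mathrm E\Big[\sum_{j\ge n}a_j\Bigm|\mathcal F_n\Big],\qquad I_k=\mathrm E\sum_na_nU_n^{k-1}.$$

*Then*

$$\mathrm EA^k\le k\max(1,k-1)^{k-1}I_k,\qquad I_k\le\Big(\frac k{k-1}\Big)^{k-1}\mathrm EA^k.$$

*Proof.* We have $I_k\le\mathrm E\big[A\sup_n\mathrm E[A\mid\mathcal F_n]^{k-1}\big]$, so the second bound follows from the inequalities of Hölder and Doob.

For the first bound, monotone convergence lets us assume that the $a_n$ are bounded and vanish beyond a fixed index. If $k\le2$, apply the conditional Jensen inequality to

$$A^k\le k\sum_na_n\Big(\sum_{j\ge n}a_j\Big)^{k-1}.$$

If $k>2$, put $S_n=\sum_{j\le n}a_j$ and $J=\mathrm E\sum_na_nS_n^{k-1}$, so that $\mathrm EA^k\le kJ$. Summation by parts and Hölder's inequality give

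$$J=\mathrm E\sum_n(S_n^{k-1}-S_{n-1}^{k-1})U_n\le(k-1)\,\mathrm E\sum_na_nS_n^{k-2}U_n\le(k-1)J^{\frac{k-2}{k-1}}I_k^{\frac1{k-1}}.$$

Hence $J\le(k-1)^{k-1}I_k$. □

**Theorem 2.** *Let $1<p\le2$ and $\varepsilon>0$, and suppose that $\mathrm E_xZ^p<\infty$ for every $x$. There is a terminating sampler such that*

$$\|W\|_{k,Q_x}\le2k\big(\|Z\|_{p,\mathrm P_x}+\varepsilon\big)$$

*for every $x\in S$ and every finite $k$ with $p\le k\le(p/(2-p))^2$. (For $p=2$, there is no upper restriction on $k$.)*

*Proof.* Define

$$\psi(x,y)=c(x,y)\big(c(x,y)+u(y)\big)^{p-1},$$

$$h(x)=\varepsilon^p+\mathrm E_x\sum_{n\ge1}\psi(X_{n-1},X_n),\qquad H(x,y)=\psi(x,y)+h(y).$$

Apply Lemma 3 under $\mathrm P_x$, with exponent $p$ and $a_n=c_n$, so that $U_n=c_n+u(X_n)$. Together with $u(x)^p\le\mathrm E_xZ^p$, this gives

$$\frac{u(x)^p}p\le h(x)\le\varepsilon^p+\Big(\frac p{p-1}\Big)^{p-1}\mathrm E_xZ^p. \tag{7}$$

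Thus $h$ is finite, and the Markov property shows that $(h,H)$ is a Lyapunov pair. We use its logarithmic-mean sampler, which terminates by Theorem 1.

Abbreviate $c=c(x,y)$, $u=u(y)$, and $H=H(x,y)$. By (7) and the convexity of $z\mapsto z^p$,

$$H\ge c(c+u)^{p-1}+u^p/p\ge(c+u)^p/p.$$

Put $\lambda=k/p\ge1$. Since $H\ge h(y)$,

$$H^\lambda-h(y)^\lambda\ge(H-h(y))H^{\lambda-1}\ge p^{1-\lambda}c(c+u)^{k-1}. \tag{8}$$

The restriction $k\le(p/(2-p))^2$ is equivalent to $|2\lambda-k|\le\sqrt k$. Hence (5) and Lemma 2(ii) give

$$\mathrm E_{Q_x}L_n^kH(X_{n-1},X_n)^\lambda\le\mathrm E_{Q_x}L_{n-1}^kh(X_{n-1})^\lambda.$$

Combining this with (8) and summing over $n$, we obtain

$$\mathrm E_{Q_x}\sum_{n\ge1}L_n^kc_n\big(c_n+u(X_n)\big)^{k-1}\le p^{\lambda-1}h(x)^\lambda. \tag{9}$$

Now apply Lemma 3 under $Q_x$, with exponent $k$ and $a_n=L_nc_n$. Here $U_n=L_n(c_n+u(X_n))$, so the left-hand side of (9) is $I_k$. It follows that

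$$\|W\|_{k,Q_x}\le k\,(p\,h(x))^{1/p}. \tag{10}$$

Finally, $p^{1/p}(p/(p-1))^{(p-1)/p}\le2$, since its logarithm is the entropy of a Bernoulli distribution. The result follows from (7) and (10). □

The bound does not depend on the state space or on the distribution of $T$. Below the critical order, a light tail for $T$ under the original measure also yields a finite expected completion time.

**Corollary 1.** *Let $1<p\le2$ and $1<k<(p/(2-p))^2$. Suppose that, for some $\zeta>0$, both $\mathrm E_xZ^p$ and $\mathrm E_xe^{\zeta T}$ are finite for every $x$. Then there is a sampler with $\mathrm E_{Q_x}W^k<\infty$ and $\mathrm E_{Q_x}T<\infty$ for every $x$.*

*Proof.* Let $p_0=2\sqrt k/(1+\sqrt k)$, so that $1<p_0<p$ and $p_0\le k=(p_0/(2-p_0))^2$. Define $\psi$ as above, with $p_0$ in place of $p$. Put $\eta=\zeta(1-p_0/p)$ and

$$h(x)=\mathrm E_x\Big[e^{\eta T}+\sum_{n=1}^Te^{\eta n}\psi(X_{n-1},X_n)\Big].$$

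The quantity in brackets is at most $e^{\eta T}\big(1+\sup_n\mathrm E_x[Z\mid\mathcal F_n]^{p_0}\big)$. Hence $h$ is finite, by the inequalities of Hölder and Doob.

Set $H(x,y)=e^\eta(\psi(x,y)+h(y))$ for $x\in K^C$, and $H(x,y)=h(y)$ for $x\in K$. This is a Lyapunov pair, and Theorem 1 bounds $\mathrm E_{Q_x}T$. Since $h\ge u^{p_0}/p_0$ and $H(x,y)\ge\psi(x,y)+h(y)$, the derivation of (8)–(10) applies with exponent $p_0$. □

**Remark 1 (Use of supersolutions).** Exact expectations are not needed to construct the sampler. Suppose that $\bar u\ge u$ is finite, and put $H(x,y)=c(x,y)(c(x,y)+\bar u(y))^{p-1}+h(y)$. If $(h,H)$ satisfies (3), then iterating (3) and applying Lemma 3 gives $h\ge u^p/p$. Thus (10) holds for the logarithmic-mean sampler of this pair. A single Lyapunov inequality then certifies both termination and the moment bound.

## 4. Moments of the conventional estimator

In the conventional estimator, rewards that have already been collected continue to be multiplied by likelihood ratio factors. We must therefore control past and future rewards at the same time. The two endpoints $\lambda=(k\pm\sqrt k)/2$ in Lemma 2 serve these two purposes.

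**Theorem 3.** *Let $p>1$ and $1<k<p^2$, and suppose that $\mathrm E_xZ^p<\infty$ for every $x$. Put $\kappa=\sqrt k$ and $\nu=(p-\kappa)/(p-1)$. There is a terminating sampler such that, for every $x$,*

$$\|Y\|_{k,Q_x}\le\Big(\frac\kappa\nu\,\|1+Z\|_{p,\mathrm P_x}\Big)^{(\kappa+1)/2}.$$

*Proof.* Note that $0<\nu<1$ and $\nu+(1-\nu)p=\kappa$. Define

$$g(x)=\mathrm E_x(1+Z)^p,\qquad v(x)=\frac\kappa\nu\Big[(1+u(x))^\nu g(x)^{1-\nu}\Big]^{1/\kappa}.$$

Then $1\le v(x)\le(\kappa/\nu)\|1+Z\|_{p,\mathrm P_x}$. We first show that

$$\int_S\big(c(x,y)+v(y)\big)^\kappa P(x,dy)\le v(x)^\kappa. \tag{11}$$

For fixed $x$ and $y$, write $c=c(x,y)$, $A=1+c+u(y)$, and $G=\mathrm E_y(1+c+Z)^p$. We have $G\ge g(y)$ and $G\ge A^p$. By concavity,

$$A^{\nu/\kappa}-(A-c)^{\nu/\kappa}\ge(\nu/\kappa)\,c\,A^{\nu/\kappa-1}.$$

Therefore

$$\frac\kappa\nu\big(A^\nu G^{1-\nu}\big)^{1/\kappa}-v(y)\ge c\,G^{(1-\nu)/\kappa}A^{\nu/\kappa-1}\ge c.$$

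The integrals of $A$ and $G$ against $P(x,dy)$ are $1+u(x)$ and $g(x)$, respectively. Hölder's inequality now gives (11).

By (11), $h=v^\kappa$ and $H(x,y)=(c(x,y)+v(y))^\kappa$ form a Lyapunov pair. We use its logarithmic-mean sampler, which terminates by Theorem 1. Put $\mu=(\kappa-1)/2$ and

$$\Phi(z,x)=(z+v(x))\,v(x)^\mu,\qquad z\ge0.$$

By (5), $v(y)\le c(x,y)+v(y)\le r^{1/\kappa}v(x)$, where $r=r(x,y)$. Hence

$$\Phi(z+c(x,y),y)\le z\,v(x)^\mu r^{\mu/\kappa}+v(x)^{\mu+1}r^{(\mu+1)/\kappa}.$$

Observe that $k\mu/\kappa=(k-\sqrt k)/2$ and $k(\mu+1)/\kappa=(k+\sqrt k)/2$. By Lemma 2(ii), both $r^{\mu/\kappa}/q$ and $r^{(\mu+1)/\kappa}/q$ have norm at most one in $L^k(M(x,\cdot))$. Minkowski's inequality yields

$$\int_S\Big(\frac{\Phi(z+c(x,y),y)}{q(x,y)}\Big)^kM(x,dy)\le\Phi(z,x)^k.$$

Thus $L_n^k\,\Phi(c_1+\dots+c_n,X_n)^k$ is a nonnegative $Q_x$-supermartingale. Its initial value is $v(x)^{k(\mu+1)}$. Its value at $T$ is at least $Y^k$, because $v\ge1$. Fatou's lemma completes the proof. □

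## 5. Examples and lower bounds

We now show that the exponents in Theorems 2 and 3 cannot be improved by any other sampler.

**Example 1 (Random walk with exponential cost).** Let $S=\mathbb Z_+$ and $K=\{0\}$, and fix $t>0$. From each $x\ge1$, the chain steps up with probability $a$ and down with probability $b$, where

$$a=\frac{e^{-t}}{2\cosh t},\qquad b=\frac{e^t}{2\cosh t}.$$

The reward is $c(x,y)=e^{\theta y}$ for $x\ge1$, where $0<\theta<2t$. Apart from a deterministic first term, this is [1, Example 18] with $\gamma=e^\theta$. For $p\ge1$,

$$\mathrm E_x\big[e^{p\theta X_n};T\ge n\big]\le e^{p\theta x}\Big(\frac{\cosh(p\theta-t)}{\cosh t}\Big)^n.$$

By Minkowski's inequality,

$$\mathrm E_xZ^p<\infty\ \text{ for all }x\qquad\text{if }p\theta<2t. \tag{12}$$

A sampler is specified by an arbitrary sequence of probabilities $m_x=M(x,x+1)\in(0,1)$. We call $m_x\equiv1/2$ the *symmetric sampler*. It is terminating; in fact, it is the logarithmic-mean sampler of the pair $H(x,y)=h(y)=e^{2ty}$.

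Given $k>1$, define $\xi>0$ by

$$\cosh\xi=(\cosh t)^k.$$

Put $s=e^\xi/(2\cosh\xi)$, $\bar s=1-s$, and $d=s-\bar s>0$. Direct substitution gives

$$\begin{aligned}
s\log(a^k/s)+\bar s\log(b^k/\bar s)&=-(kt+\xi)d-(k-1)\log2,\\
s\log(b^k/s)+\bar s\log(a^k/\bar s)&=(kt-\xi)d-(k-1)\log2.
\end{aligned} \tag{13}$$

Under the symmetric sampler, for $x\ge1$ and $z\in\mathbb R$,

$$\mathrm E_{Q_x}L_1^ke^{z(X_1-x)}=\frac{\cosh(z-kt)}{\cosh\xi}. \tag{14}$$

**Theorem 4.** *Consider Example 1, and let $k>1$.*

(i) *If $k\theta<kt+\xi$, the symmetric sampler has $\mathrm E_{Q_x}W^k<\infty$ for every $x$.*

(ii) *If $k\theta>kt+\xi$, every sampler with $Q_1(T<\infty)=1$ has $\mathrm E_{Q_1}W^k=\infty$. For $k=2$, this also holds when $k\theta=kt+\xi$.*

*Proof.* For (i), we may assume that $\theta\ge t$, since $W$ increases with $\theta$. The ratio in (14) is then less than one at $z=k\theta$. The $L^k$ norms of the summands of $W$ therefore decay geometrically.

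For (ii), suppose that $\mathrm E_{Q_1}W^k<\infty$. Let $\tau_x$ be the hitting time of $x$, and put

$$y_x=\mathrm E_{Q_x}\big[L_{\tau_{x+1}}^k;\tau_{x+1}<T\big]>0,\qquad A_n=\sum_{x=1}^n\log y_x,\qquad R_n=\sum_{x=1}^n\log\frac{1-m_x}{m_x}.$$

The $k$th power of a sum of nonnegative terms is at least the sum of their $k$th powers. Retaining only the rewards at the times $\tau_2,\tau_3,\dots$, and using the strong Markov property, we get

$$\sum_{n\ge1}e^{k\theta(n+1)+A_n}\le\mathrm E_{Q_1}W^k<\infty. \tag{15}$$

In particular, every $y_x$ is finite.

For $x\ge2$, conditioning on the first step gives

$$y_x=a^km_x^{1-k}+b^k(1-m_x)^{1-k}\,y_{x-1}y_x. \tag{16}$$

It follows that $y_{x-1}\le b^{-k}$ for all $x\ge2$. Apply the inequality $z_1+z_2\ge(z_1/s)^s(z_2/\bar s)^{\bar s}$ to the two terms in (16). Since $m_x(1-m_x)\le1/4$,

$$-s\log m_x-\bar s\log(1-m_x)\ge\log2+\frac d2\log\frac{1-m_x}{m_x}.$$

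Together with (13), this yields

$$s\log y_x-\bar s\log y_{x-1}\ge d\Big[-(kt+\xi)+\frac{k-1}2\log\frac{1-m_x}{m_x}\Big].$$

Summed over $x=2,\dots,n$, the left-hand side equals $dA_n-s\log y_1+\bar s\log y_n$. Because $y_n\le b^{-k}$, there is a constant $C$, independent of $n$, such that

$$A_n\ge-(kt+\xi)n+\frac{k-1}2R_n-C. \tag{17}$$

If $k\theta>kt+\xi$, then (15) and (17) force $R_n$ to tend to $-\infty$ at least linearly. If $k=2$ and $k\theta=kt+\xi$, they give $\sum_ne^{R_n/2}<\infty$. In both cases $\sum_ne^{R_n}<\infty$. The gambler's ruin formula for birth–death chains now gives

$$Q_1(T=\infty)=\Big(1+\sum_{n\ge1}e^{R_n}\Big)^{-1}>0.\qquad\square$$

**Remark 2 (Reallocating rewards does not help).** In [1], termination is restored in some examples by moving rewards from states to transitions, or by adding a terminal reward. Neither operation helps when $k\theta>kt+\xi$. Both preserve a bound $u(x)\ge C_0e^{\theta x}$ for $x\ge1$, with $C_0>0$. For any nonnegative reward function, conditioning on $\mathcal F_{\tau_{n+1}}$ and using Jensen's inequality gives $\mathrm E_{Q_1}W^k\ge u(n+1)^ke^{A_n}$. A finite $k$th moment thus makes the terms of the series in (15) bounded. This is all that the proof requires when $k\theta>kt+\xi$.

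For the conventional estimator we can also rule out *time-dependent samplers*, which use a different kernel $q_i(x,y)P(x,dy)$, with $q_i>0$, at each time $i$. A random initial delay prevents such a sampler from using the clock to tell the rising part of a long excursion from the falling part.

**Example 2 (Delayed random walk).** Add states $o_0,o_1,\dots$ to Example 1. From $o_i$, the chain moves to $1$ with probability $1/(i+2)$ and to $o_{i+1}$ otherwise, earning no reward. Started from $o_0$, it first reaches $1$ at a time $J$ with $\mathrm P(J=j)=1/(j(j+1))$. Assumption 1 and (12) continue to hold. A sampler for Example 1 extends to this chain by leaving the delay unchanged. This does not alter the distribution of $Y$.

**Theorem 5.** *Let $k>1$.*

(i) *If $k\theta<2\xi$, the symmetric sampler has $\mathrm E_{Q_x}Y^k<\infty$ for every $x$, in both examples.*

(ii) *If $k\theta>2\xi$, every time-dependent sampler in Example 2 has $\mathrm E_{Q_{o_0}}Y^k=\infty$. In particular, every sampler in Example 1 has $\mathrm E_{Q_1}Y^k=\infty$.*

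*Proof.* For (i), it suffices to treat Example 1. By (14), $L_n^ke^{(kt-\xi)X_n}$ is a nonnegative martingale, so $\mathrm E_{Q_y}L_T^k\le e^{(kt-\xi)y}$. The Markov property and a second application of (14) give

$$\mathrm E_{Q_x}\big[(e^{\theta X_n}L_T)^k;T\ge n\big]\le e^{(k\theta+kt-\xi)x}\Big(\frac{\cosh(k\theta-\xi)}{\cosh\xi}\Big)^n.$$

This decays geometrically, and Minkowski's inequality proves (i).

For (ii), omit the initial state $o_0$ from the notation. Summing over finite paths $\omega$ that end at their first visit to $0$, we have

$$\mathrm E_QY^k=\sum_\omega Z(\omega)^k\,\mathrm P(\omega)^k\,Q(\omega)^{1-k}.$$

We will apply Jensen's inequality to a test distribution $\Gamma$ on these paths, in the form

$$\log\mathrm E_QY^k\ge k\,\mathrm E_\Gamma\log Z+\mathrm E_\Gamma\log\frac{\mathrm P(\omega)^k}{\Gamma(\omega)}+(k-1)\,\mathrm E_\Gamma\log\frac1{Q(\omega)}. \tag{18}$$

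Fix a large integer $n$. Under $\Gamma$, the delay $J$ is uniform on $\{1,\dots,n^2\}$. It is followed by an independent excursion from $1$, in two phases.

- In the first phase, the walk steps up with probability $s$ until it reaches $n$, except that from $1$ it steps up surely.
- In the second phase, it steps down with probability $s$ until it reaches $0$, except that from $n$ it steps down surely.

The constants in the $O(\cdot)$ terms below depend only on $k$ and $t$. The length $\ell$ of the excursion is a sum of $2n-1$ passage times between neighboring levels. Each is stochastically dominated by the time a simple random walk with drift $d$ needs to advance one level. Hence $\mathrm E_\Gamma\ell^2=O(n^2)$.

Let $\rho=\bar s/s<1$. In the first phase, each edge between $1$ and $n$ is crossed upward once more than downward. Solving the resulting recursion shows that the expected number of upward steps from $x\in\{1,\dots,n\}$ is $(s/d)(1-\rho^{n-x})$. For $x\ge2$, the expected number of downward steps is $\rho$ times this. Likewise, in the second phase the expected number of downward steps from $x$ is $(s/d)(1-\rho^x)$. For $x\le n-1$, the expected number of upward steps is $\rho$ times this.

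We now estimate the three terms in (18). The first is at least $k\theta n$, since every path visits $n$.

In the second term, the delay contributes $O(\log n)$ and the forced steps contribute $O(1)$. Each phase has, in expectation, $sn/d+O(1)$ steps in its preferred direction and $\bar sn/d+O(1)$ steps in the other. By (13),

$$\mathrm E_\Gamma\log\frac{\mathrm P(\omega)^k}{\Gamma(\omega)}=-2\xi n-(k-1)\frac nd\log4+O(\log n). \tag{19}$$

For the third term, let $U(i,x)$ and $D(i,x)$ be the $\Gamma$-probabilities that $X_i=x$ and the next step is up or down, respectively. At any time and state, the sampler's probabilities for these two steps have product at most $1/4$. Discarding the nonnegative contribution of the delay, we obtain

$$\mathrm E_\Gamma\log\frac1{Q(\omega)}\ge\log4\sum_{i=1}^{n^2}\sum_{x=1}^n\min\{U(i,x),D(i,x)\}. \tag{20}$$

Let $\bar U_x$ and $\bar D_x$ be the expected numbers of upward and downward steps from $x$ in the whole excursion. The counts above give

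$$\sum_{x=1}^n\min\{\bar U_x,\bar D_x\}=n/d-O(1).$$

Since $J$ is uniform, for $i\le n^2$ the quantity $n^2U(i,x)$ is the expected number of upward steps from $x$ among the first $i$ steps of the excursion. The analogous statement holds for $D(i,x)$. The double sum in (20) is therefore at least

$$\frac1{n^2}\sum_{i=1}^{n^2}\Big[\sum_{x=1}^n\min\{\bar U_x,\bar D_x\}-\mathrm E_\Gamma(\ell-i)^+\Big]\ge\frac nd-O(1)-\frac{\mathrm E_\Gamma\ell^2}{n^2}=\frac nd-O(1).$$

When these estimates are substituted into (18), the terms in $(n/d)\log4$ cancel. We are left with

$$\log\mathrm E_QY^k\ge(k\theta-2\xi)n-O(\log n).$$

Letting $n\to\infty$ proves (ii). □

As the drift of the walk tends to zero, these thresholds approach the ones in §§3 and 4.

**Corollary 2.**

(i) *Let $1<p<2$ and $k>(p/(2-p))^2$. There is an instance of Example 1 in which $\mathrm E_xZ^p<\infty$ for all $x$, but $\mathrm E_{Q_1}W^k=\infty$ for every terminating sampler.*

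(ii) *Let $p>1$ and $k>p^2$. There is an instance of Example 2 in which $\mathrm E_xZ^p<\infty$ for all $x$, but $\mathrm E_{Q_{o_0}}Y^k=\infty$ for every sampler, time dependent or not.*

*Proof.* As $t\downarrow0$, we have $\xi/t\to\sqrt k$.

The hypothesis of (i) is equivalent to $1+1/\sqrt k<2/p$. For small $t$, we can therefore choose $\theta$ with $t+\xi/k<\theta<2t/p$. Apply (12) and Theorem 4.

The hypothesis of (ii) is equivalent to $1/\sqrt k<1/p$. For small $t$, we can choose $\theta$ with $2\xi/k<\theta<2t/p$. Apply (12) and Theorem 5. □

**Remark 3 (Scope of the lower bounds).** Theorem 4 concerns time-homogeneous kernels that are absolutely continuous with respect to $P$. This class includes every sampler that [1, §§3 and 6] builds for Example 1 from a positive approximation to $u$. It excludes schemes that may abandon a path before it hits $K$. With killing, zero variance is available through the classical last-event estimator of particle transport; see Hoogenboom [9]. We have not determined the exponent for the filtered estimator when time-dependent samplers are allowed. We also leave open whether Theorem 3 extends to $k=p^2$.

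## 6. Approaching zero variance with terminating samplers

Theorem 2 gives finite variance, whereas the aim of approximate zero-variance simulation is small variance. Our last theorem shows that, for the filtered estimator, the first can always be improved to the second.

**Theorem 6.** *Suppose that some terminating sampler has $\operatorname{var}_{Q_x}W<\infty$ for every $x$. Then there are terminating samplers $Q^{(n)}$ such that $\operatorname{var}_{Q^{(n)}_x}W\to0$ as $n\to\infty$, for every $x$.*

*Proof.* Let $q$ be the density of the given sampler, and put $V(x)=\operatorname{var}_{Q_x}W$. For a sampler with density $q'$ and a function $\varphi\ge0$ that vanishes on $K$, define

$$(\mathcal B_{q'}\varphi)(x)=\int_S\frac{(c(x,y)+u(y))^2+\varphi(y)}{q'(x,y)}P(x,dy)-u(x)^2.$$

Conditioning on the first step gives $\mathcal B_qV=V$. By induction, $(\mathcal B_{q'}^j0)(x)$ is the variance under $Q'_x$ of $\sum_{i\le j}c_iL_i+L_ju(X_j)$, a random variable with mean $u(x)$. Monotonicity of $\mathcal B_{q'}$ and Fatou's lemma then give the usual Lyapunov bound:

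$$\mathcal B_{q'}\varphi\le\varphi\quad\Longrightarrow\quad\operatorname{var}_{Q'_x}W\le\varphi(x)\ \text{ for all }x. \tag{21}$$

For $0\le\varphi\le V$, also define

$$(\mathcal B_*\varphi)(x)=\Big(\int_S\sqrt{(c(x,y)+u(y))^2+\varphi(y)}\,P(x,dy)\Big)^2-u(x)^2.$$

By the Cauchy–Schwarz inequality, $0\le\mathcal B_*\varphi\le\mathcal B_q\varphi\le V$. Let $q_\varphi(x,\cdot)$ be the density proportional to the square root in this display; if the integral is zero, take $q_\varphi(x,\cdot)=q(x,\cdot)$. With the convention $0/0=0$, we have $\mathcal B_{q_\varphi}\varphi=\mathcal B_*\varphi$.

The sets $F_n=\{x\in K^C\colon Q_x(T\le n)\ge1/2\}$ increase to $K^C$. Let $w_n=1/n$ on $F_n$ and $w_n=1$ elsewhere, and put

$$\mathcal B_n=(1-w_n)\mathcal B_*+w_n\mathcal B_q.$$

These operators are monotone, and $\mathcal B_{n+1}\le\mathcal B_n\le\mathcal B_q$. Hence the iterates $\mathcal B_n^jV$ decrease, as $j\to\infty$, to a function $V_n$. Dominated convergence gives $\mathcal B_nV_n=V_n$. Moreover, $V_n$ decreases in $n$ to a function $V_\infty$.

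Let $Q^{(n)}$ be the sampler with density

$$q^{(n)}(x,y)=(1-w_n(x))\,q_{V_n}(x,y)+w_n(x)\,q(x,y).$$

Convexity of $z\mapsto1/z$ gives $\mathcal B_{q^{(n)}}V_n\le\mathcal B_nV_n=V_n$. By (21), the variance of $W$ under $Q^{(n)}_x$ is at most $V_n(x)$.

Next we check termination. Since $q^{(n)}\ge q/n$, we have $Q_x^{(n)}(T\le n)\ge n^{-n}/2$ for $x\in F_n$. Almost surely, therefore, a path that never hits $K$ visits $F_n$ only finitely often. Outside $F_n$, the densities $q^{(n)}$ and $q$ agree. The probability of avoiding $F_n\cup K$ forever, from any state, is thus the same as under the given sampler, namely zero. Hence $Q^{(n)}$ is terminating.

It remains to prove that $V_\infty=0$. Letting $n\to\infty$ in $V_n\le\mathcal B_*V_n+w_nV$ gives $V_\infty\le\mathcal B_*V_\infty$. Put $D=\sqrt{u^2+V_\infty}-u\ge0$, and note that $D^2\le V$ and that $D=0$ on $K$. Then

$$u(x)+D(x)\le\int_S\sqrt{(c(x,y)+u(y))^2+V_\infty(y)}\,P(x,dy)\le\int_S\big(c(x,y)+u(y)+D(y)\big)P(x,dy).$$

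Thus $D\le PD$. Iterating this inequality and changing measure gives

$$D(x)\le\mathrm E_{Q_x}\big[L_jD(X_j);T>j\big]\le\Big(\mathrm E_{Q_x}\big[L_j^2V(X_j);T>j\big]\Big)^{1/2}.$$

Now $L_j^2V(X_j)=\operatorname{var}_{Q_x}(W\mid\mathcal F_j)$, so the last expectation is at most $\mathrm E_{Q_x}[W^2;T>j]$. This tends to zero as $j\to\infty$, because the given sampler terminates and $W$ is square integrable. Hence $D=0$, and $V_\infty=0$. □

Combining Theorems 2 and 6 with Corollary 2(i) gives the following conclusion.

**Corollary 3.** *If $\mathrm E_xZ^{4-2\sqrt2}<\infty$ for every $x$, then the infimum of $\operatorname{var}_{Q_x}W$ over terminating samplers is zero for every $x$. For each $p\in(1,4-2\sqrt2)$, there is a chain with $\mathrm E_xZ^p<\infty$ for every $x$ for which this infimum is infinite at some state.*

**Example 3 (Three regimes for the random walk).** Return to Example 1, with $k=2$ and $\gamma=e^\theta\in(1,b/a)$. Here $\cosh\xi=1/(4ab)$, so the threshold in Theorem 4 is

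$$\gamma_c=e^{t+\xi/2}=\frac{\sqrt{1+\sqrt{1-16a^2b^2}}}{2a}.$$

Since $0<\xi<2t$, we have $\sqrt{b/a}<\gamma_c<b/a$. There are three regimes.

(i) If $\gamma<\sqrt{b/a}$, the zero-variance sampler $Q^*$ terminates, as shown in [1, Example 18].

(ii) If $\sqrt{b/a}<\gamma<\gamma_c$, it is shown there that $Q^*$ does not terminate. By Theorems 4 and 6, terminating samplers nevertheless achieve arbitrarily small variance.

(iii) If $\gamma_c\le\gamma<b/a$, the sampler $Q^*$ still exists, but by Theorem 4 every terminating sampler gives $W$ infinite variance from state $1$.

As $a\uparrow1/2$, the ratio $\log\gamma_c/\log(b/a)$ tends to $(2+\sqrt2)/4$, the reciprocal of the exponent in Corollary 3.
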